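# A one-identity convergence proof for the general alternating-direction implicit framework with positive definite and semidefinite splitting matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Jiang, Su, and Zhang for the general alternating-direction implicit (GADI) framework. Let $A=M+N$, where the Hermitian part of $M$ is positive definite and that of $N$ is positive semidefinite. We show that the iteration converges for all $\alpha>0$ and $\omega\in[0,2)$. The proof rests on one matrix identity, whose five terms are visibly positive semidefinite, and on the nonsingularity of positive definite matrices. No norm is estimated. We obtain the sharp bound $\rho(T')\le\frac12[(2-\omega)\rho(T)+\omega]<1$, where $T'$ and $T$ are the GADI and Peaceman–Rachford iteration matrices. The bound $\rho(T')\le\frac12(\rho(T)+1)$ printed in the original theorem follows for $\omega\le1$, and we give a counterexample to it for every $\omega\in(1,2)$.

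**Key words.** general alternating-direction implicit framework, positive definite splitting, convergence analysis, spectral radius

**AMS subject classifications.** 15A24, 65F10

## 1. Introduction

Many iterative solvers for a linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n, \tag{1.1}$$

split the coefficient matrix as $A=M+N$ and solve shifted systems with $M$ and $N$ in turn. This paper concerns the basic convergence theorem for such methods. A matrix $X$, Hermitian or not, is called *positive definite* if $\operatorname{Re}v^*Xv>0$ for all $v\ne0$, and *positive semidefinite* if $\operatorname{Re}v^*Xv\ge0$ for all $v$.

### 1.1. Background

Alternating-direction implicit methods originate with Peaceman and Rachford [10] and Douglas and Rachford [3]. Lions and Mercier [8] extended both methods to monotone operators. Relaxed schemes that interpolate between the two are also classical; see [12, Chapter 7] and [4]. Bai, Golub, and Ng [1] chose $M$ and $N$ as the Hermitian and skew-Hermitian parts of a positive definite matrix, and proved that the resulting HSS method converges for every positive shift.

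Jiang, Su, and Zhang [6] organized methods of this kind into the GADI framework, with a shift $\alpha$ and a relaxation parameter $\omega$. Their main convergence result, [6, Theorem 2.3], underlies their schemes for linear systems and Sylvester equations. It is also used in the recent mixed precision analysis [5].

### 1.2. Challenges

The first challenge is that $M$ and $N$ need not commute. The proof in [6] quotes [1] for the HSS splitting. For the other splittings it expresses the eigenvalues of the iteration matrix through those of $M$ and $N$. That formula is valid for commuting matrices but fails in general (Example 3.2).

The shortest complete proof known to us uses Kellogg's lemma [7]; see also [2] and, for a recent general treatment, [9, Section 3]. Write $C(X)=(\alpha I-X)(\alpha I+X)^{-1}$. The argument has four steps.

1. A comparison of $\|(\alpha I-X)v\|$ with $\|(\alpha I+X)v\|$ gives $\|C(N)\|_2\le1$.
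2. The strict form of this comparison, maximized over the unit sphere, gives $\|C(M)\|_2<1$.
3. The Peaceman–Rachford iteration matrix is shown to be similar to $C(M)C(N)$.
4. Its spectral radius is bounded by the product of the two norms.

One can also run the argument on an eigenvector. It then needs two norm comparisons linked by the half-step vector, and a separate treatment of the case where that vector vanishes. In both versions, GADI is finally written as an average of the Peaceman–Rachford iteration and the identity.

The second challenge is the statement itself. The spectral radius bound printed in [6, (2.3)] differs from the one reached at the end of its proof, and it is false for $\omega>1$.

### 1.3. Contribution

Our results are as follows.

- For positive definite $M$ and positive semidefinite $N$, we replace the norm argument by the single expansion (2.4). Checking it takes only the distributive law, and its terms are signed one at a time. The conclusion then follows because positive definite matrices are nonsingular, a fact already needed to define the iteration.
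- We prove the convergence assertion of [6, Theorem 2.3] under both of its alternative hypotheses, for all $\alpha>0$ and $\omega\in[0,2)$, with the sharp spectral radius bound. We prove the printed bound for $\omega\le1$ and disprove it for every $\omega\in(1,2)$.

The theorem is due to [6], and its unrelaxed case is classical. The matrix pencil formed by $\alpha^2I+MN$ and $A$ is not new either. Simoncini and Benzi [11] used it to study the HSS preconditioner for saddle point problems.

The closest argument we know is that of Masoudi and Salkuyeh [9, Corollaries 3.1 and 3.2]. They show that positive definiteness of $(\alpha^2I+MN)^*A$ implies convergence. For commuting $M$ and $N$, they verify this condition by expanding into semidefinite terms. Our step is to multiply the whole pencil by a factor that depends on the spectral parameter, which removes the need for commutativity. We have not seen the resulting identity elsewhere.

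### 1.4. Organization and Notations

Section 2 contains the proof, followed by applications to the GADI-HS and GADI-AB schemes of [6]. Section 3 gives two examples, and Section 4 concludes. The proof of the main theorem lies entirely in Section 2.1.

We write $X^*$, $\lambda(X)$, and $\rho(X)$ for the conjugate transpose, spectrum, and spectral radius of $X$. The Euclidean vector norm is $\|\cdot\|$, and $\otimes$ is the Kronecker product. Three facts follow at once from the definitions:

- A positive definite matrix is nonsingular.
- A sum of positive semidefinite matrices is positive semidefinite, and it is positive definite if one summand is.
- If $X$ is positive (semi)definite, so is $X^*$, and $YXY^*$ is positive semidefinite for every $Y$.

## 2. Algorithm framework

In this section, we recall the GADI iteration, prove its convergence, and then specialize the result to two schemes.

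### 2.1. GADI framework for linear systems

Let $A=M+N$ and $\alpha>0$. Starting from any $x^{(0)}$, the GADI iteration [6] computes

$$
\begin{cases}
(\alpha I+M)x^{(k+\frac12)}=(\alpha I-N)x^{(k)}+b,\\[2pt]
(\alpha I+N)x^{(k+1)}=(N-(1-\omega)\alpha I)x^{(k)}+(2-\omega)\alpha x^{(k+\frac12)},
\end{cases}
\tag{2.1}
$$

for $k=0,1,\ldots$. The two matrices in the convergence theorem are

$$T(\alpha)=(\alpha I+N)^{-1}(\alpha I-M)(\alpha I+M)^{-1}(\alpha I-N), \tag{2.2}$$

$$T'(\alpha,\omega)=(\alpha I+N)^{-1}(\alpha I+M)^{-1}\big(\alpha^2I+MN-(1-\omega)\alpha A\big). \tag{2.3}$$

**Lemma 2.1.** *Let $M$ be positive definite, $N$ positive semidefinite, $A=M+N$, and $\alpha>0$. Then $\alpha^2I+MN-sA$ is nonsingular whenever $\operatorname{Re}s\le0$.*

*Proof.* Put $Y=M-sI$, so that $\alpha^2I+MN-sA=YN+(\alpha^2I-sM)$. Multiplying by $Y^*=M^*-\bar sI$ gives

$$
\boxed{\;(\alpha^2I+MN-sA)\,Y^*=YNY^*+\alpha^2M^*+|s|^2M-\bar s\,\alpha^2I-s\,MM^*.\;}
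\tag{2.4}
$$

Each of the five terms on the right is positive semidefinite: the first three by the hypotheses on $M$ and $N$, and the last two because $\operatorname{Re}s\le0$. The term $\alpha^2M^*$ is positive definite. Hence the product on the left is nonsingular, and so is its first factor. $\square$

We can now prove the convergence theorem.

**Theorem 2.2.** *Let $A=M+N$, where $M$ is positive definite and $N$ is positive semidefinite. This includes the case where $A$ is positive definite, $M=\frac12(A+A^*)$, and $N=\frac12(A-A^*)$. For all $\alpha>0$ and $\omega\in[0,2)$, the iteration (2.1) converges from every initial vector to the unique solution $x_\star$ of (1.1). Moreover, $\rho(T(\alpha))<1$ and*

$$\rho(T'(\alpha,\omega))\le\tfrac12\big[(2-\omega)\rho(T(\alpha))+\omega\big]<1. \tag{2.5}$$

*If in addition $\omega\le1$, then*

$$\rho(T'(\alpha,\omega))\le\tfrac12\big(\rho(T(\alpha))+1\big)<1. \tag{2.6}$$

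*Proof.* The matrices $A$, $\alpha I+M$, and $\alpha I+N$ are positive definite, so $x_\star$ and the iterates are uniquely defined. Set
$$Q=\alpha^2I+MN,\qquad P=(\alpha I+M)(\alpha I+N)=Q+\alpha A .$$
Since $\alpha I-M$ commutes with $(\alpha I+M)^{-1}$, definitions (2.2) and (2.3) read

$$T=P^{-1}(Q-\alpha A),\qquad T'=I-(2-\omega)\alpha P^{-1}A=\tfrac12[(2-\omega)T+\omega I]. \tag{2.7}$$

By Lemma 2.1, every eigenvalue $s$ of $K=A^{-1}Q$ has $\operatorname{Re}s>0$, so it is closer to $\alpha$ than to $-\alpha$. The eigenvalues of $T=(K+\alpha I)^{-1}(K-\alpha I)$ are the numbers $(s-\alpha)/(s+\alpha)$. Therefore $\rho(T)<1$.

By (2.7), the eigenvalues of $T'$ are $\frac12[(2-\omega)\lambda+\omega]$ with $\lambda\in\lambda(T)$, and the triangle inequality gives (2.5). The middle expression of (2.5) increases with $\omega$, which gives (2.6) for $\omega\le1$.

Finally, the two equations of (2.1) say that
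$$(\alpha I+M)(x^{(k+\frac12)}-x^{(k)})=b-Ax^{(k)},$$
$$(\alpha I+N)(x^{(k+1)}-x^{(k)})=(2-\omega)\alpha\,(x^{(k+\frac12)}-x^{(k)}).$$
Thus $x^{(k+1)}-x_\star=T'(x^{(k)}-x_\star)$, and $\rho(T')<1$ yields convergence. $\square$

**Remark 2.3.** Theorem 2.2 contains every assertion of [6, Theorem 2.3] except the first inequality of (2.6) for $1<\omega<2$, which Example 3.1 disproves. It also contains the conclusions of [6, Lemmas 2.1 and 2.2]. The averaging relation in (2.7), the bound (2.5), and the residual form of the iteration all appear in [6]. The new part is the proof of $\rho(T)<1$.

**Remark 2.4.** Identity (2.4) uses the same positivity as Kellogg's lemma, but treats $M$ and $N$ at once. It needs no matrix norm, no maximization, no similarity to a product of contractions, and no exceptional case. The classical argument does yield one further conclusion, a contraction at each step in the norm $\|(\alpha I+N)x\|$. That estimate is not part of the theorem, and we do not derive it.

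### 2.2. GADI-HS scheme for linear algebraic equations

The GADI-HS scheme is (2.1) with $M=H=\frac12(A+A^*)$ and $N=S=\frac12(A-A^*)$. Since $\operatorname{Re}v^*Sv=0$ and $v^*Hv=\operatorname{Re}v^*Av$, Theorem 2.2 applies whenever $A$ is positive definite. The same identity also recovers the explicit HSS bound of [1].

**Corollary 2.5.** *Let $A$ be positive definite, $\alpha>0$, and $\omega\in[0,2)$. For the GADI-HS scheme,*

$$\rho(T(\alpha))\le\sigma(\alpha):=\max_{h\in\lambda(H)}\frac{|\alpha-h|}{\alpha+h},\qquad \rho(T'(\alpha,\omega))\le\tfrac12[(2-\omega)\sigma(\alpha)+\omega].$$

*Proof.* Let $s\in\lambda(K)$, and choose $v\ne0$ with $v^*(Q-sA)=0$. Identity (2.4) holds for every complex $s$. The real part of its quadratic form at $v$ gives
$$(\operatorname{Re}s)\big(\alpha^2\|v\|^2+\|Hv\|^2\big)=(\alpha^2+|s|^2)\,v^*Hv .$$
Consequently,
$$\left|\frac{s-\alpha}{s+\alpha}\right|^2=\frac{\alpha^2+|s|^2-2\alpha\operatorname{Re}s}{\alpha^2+|s|^2+2\alpha\operatorname{Re}s}=\frac{\|(\alpha I-H)v\|^2}{\|(\alpha I+H)v\|^2}\le\sigma(\alpha)^2,$$
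where the last step expands $v$ in an orthonormal eigenbasis of $H$. This proves the first bound, and (2.5) gives the second. $\square$

### 2.3. GADI-AB scheme for linear matrix equations

For the Sylvester equation $AX+XB=C$, with $A\in\mathbb C^{m\times m}$ and $B\in\mathbb C^{n\times n}$, the GADI-AB scheme of [6] is

$$
\begin{cases}
(\alpha I+A)X^{(k+\frac12)}=X^{(k)}(\alpha I-B)+C,\\[2pt]
X^{(k+1)}(\alpha I+B)=X^{(k)}(B-(1-\omega)\alpha I)+(2-\omega)\alpha X^{(k+\frac12)}.
\end{cases}
\tag{2.8}
$$

**Corollary 2.6** (cf. [6, Theorem 2.11]). *If $A$ is positive definite and $B$ is positive semidefinite, then (2.8) converges to the unique solution of $AX+XB=C$ for all $\alpha>0$ and $\omega\in[0,2)$.*

*Proof.* Stacking columns turns (2.8) into (2.1) with $M=I\otimes A$ and $N=B^T\otimes I$. Here $M+M^*=I\otimes(A+A^*)$ is positive definite, and $N+N^*=(B+B^*)^T\otimes I$ is positive semidefinite. Apply Theorem 2.2. $\square$

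## 3. Examples

The first example shows that (2.5) is sharp and that the restriction $\omega\le1$ in (2.6) is necessary.

**Example 3.1.** Fix $\alpha>0$ and $r\in[0,1)$, and take
$$M=\alpha\,\frac{1-r}{1+r}\,I,\qquad N=0.$$
This splitting satisfies both alternative hypotheses of [6, Theorem 2.3]. We have $T=rI$ and $T'=\frac12[(2-\omega)r+\omega]I$. So the first inequality of (2.5) is an equality for every $\omega$ and every possible value of $\rho(T)$. Furthermore,
$$\rho(T')-\tfrac12(\rho(T)+1)=\tfrac12(\omega-1)(1-r),$$
which is positive for every $\omega\in(1,2)$.

The failure does not depend on $N$ being zero. If $M=\alpha I$ and $N$ is any positive semidefinite matrix, then $T=0$ and $T'=\frac\omega2I$. At $\omega=1.9$, the printed bound would assert $0.95\le0.5$.

The second example concerns the proof of [6, Lemma 2.2]. That proof takes each eigenvalue of $T$ to be $\frac{\alpha-\lambda}{\alpha+\lambda}\cdot\frac{\alpha-\mu}{\alpha+\mu}$ for some $\lambda\in\lambda(M)$ and $\mu\in\lambda(N)$.

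**Example 3.2.** Let
$$\alpha=1,\qquad M=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad N=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Both matrices have spectrum $\{1,3\}$, so the products above can only be $0$ or $1/4$. However,
$$\det(Q-sA)=\det\begin{pmatrix}3-3s&1-s\\3-s&7-5s\end{pmatrix}=(1-s)(18-14s).$$
Hence $\lambda(K)=\{1,9/7\}$ and $\lambda(T)=\{0,1/8\}$. The product formula therefore fails, although the conclusion of that lemma is true by Theorem 2.2.

## 4. Conclusions

For positive definite $M$ and positive semidefinite $N$, convergence of the GADI framework reduces to the expansion (2.4). This identity places the spectrum of $A^{-1}(\alpha^2I+MN)$ in the open right half-plane, and convergence follows for all $\alpha>0$ and $\omega\in[0,2)$. The sharp bound on this whole range is (2.5), while the bound printed in [6] holds in general only for $\omega\le1$. We have treated exact inner solves with fixed parameters. The inexact scheme and the parameter prediction method of [6] are outside the scope of this paper.
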